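# Fixed-time bearing-only maneuver of leader-follower formations by parallax feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter asks when followers that sense only bearing vectors can join a maneuvering formation in a time independent of where they start. The followers are single integrators with aligned frames. Each has two non-parallel desired bearings and knows a bound on the reference speed. For acyclic graphs, a memoryless time-invariant law with this property is given. Its gain is infinite only when a follower sees all its neighbors in one direction. If this does not occur initially, it never occurs, and the velocities stay bounded. Collisions are covered by the analysis but are not prevented. Conversely, let each follower's speed be limited by a multiple of $k(\lambda_1^{-1/2})$, where $k$ is positive, continuous and nondecreasing, and $\lambda_1$ is the smallest eigenvalue of the sum of its bearing projection matrices. If the neighbors of each follower have non-collinear targets, a distributed fixed-time law exists if and only if the graph is acyclic and $\int_1^\infty ds/k(s)<\infty$. For gains $\lambda_1^{-\gamma}$, the latter condition is $\gamma>1/2$.

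**Index Terms:** bearing-only measurements, formation control, fixed-time convergence, directed acyclic graph.

## I. Introduction

Formation control steers a group of vehicles into a prescribed geometric pattern using local measurements [2]. A mission planner often needs a time by which the pattern will be in place. A bound that depends on the initial errors is of limited use when the vehicles cannot measure those errors. This is the case in bearing-only control, where directions are sensed and distances are not.

Bearing-only laws are available for stationary formations on undirected [3] and acyclic [4] graphs, and for leaders of constant velocity [5]. Trinh and Ahn [1] obtained finite-time tracking of leaders with time-varying velocity on acyclic graphs. Their gains are negative powers of the smallest eigenvalue $\lambda_1(M_i)$ of the sum of follower $i$'s bearing projection matrices. Their settling time depends on the initial errors, and they assume that the trajectories avoid collisions and the collinear configurations where the gains are infinite. Recently, Song, Liu and Feng [6] used a barrier with a time-varying funnel to move planar double integrators away from collinearity. They obtained global practical tracking on a class of undirected graphs, assuming no collisions. A settling time bounded over all initial states is called a fixed time [7]. It has been achieved for position estimates exchanged by communication [8], [1, Remark 4], and for bearing-only control with a time-varying gain that diverges at a preset deadline [9]. The usual time-invariant design adds a power of the error with exponent above one. It cannot work with bearing errors, which are bounded.

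This letter starts from the observation that the gains of [1] contain range information. Seen from far away, a follower's neighbors appear close together, and $\lambda_1(M_i)^{-1/2}$ grows at least linearly with the distance. The question is whether this parallax can replace the clock and the communication. First, a memoryless time-invariant law is proposed that tracks translating and rescaling formations of bounded size in fixed time. It needs an acyclic graph and two non-parallel desired bearings per follower. The growth of the gain that gives fixed-time convergence also keeps the followers away from the singularity of the gain, so only the initial configuration is restricted. Second, among distributed laws whose speed is limited by a function of $\lambda_1(M_i)$, acyclicity is shown to be necessary. When the neighbors' targets are non-collinear, as in [1], the growth condition is necessary as well.

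Section II states the problems. Section III presents the control law and its analysis, and Section IV proves the necessary conditions. Section V works out an example, and Section VI gives the conclusions.

## II. Preliminaries and problem formulation

### A. Preliminaries

*1) Notations:* The norm is Euclidean. The convex hull and its closure are written $\operatorname{co}$ and $\overline{\operatorname{co}}$. For a unit vector $g$, let $P_g=I_d-gg^\top$. The smallest eigenvalue of a symmetric matrix $A$ is $\lambda_1(A)$. Two unit vectors are parallel if they agree up to sign. The set $\operatorname{Sgn}(y)$ is $\{y/\|y\|\}$ for $y\ne0$ and the closed unit ball for $y=0$.

Two standard facts are used.

- A differential inclusion whose right-hand side is bounded, has a closed graph, and has nonempty convex values admits a solution on $[0,\infty)$ from every initial point [10, §7].
- Two absolutely continuous curves have the same derivative at almost every time at which they coincide.

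*2) Graph theory:* Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph without loops on $\mathcal V=\{1,\dots,n\}$, and let $\mathcal N_i=\{j:(i,j)\in\mathcal E\}$. A vertex set is *closed* if it contains all neighbors of its members. When $\mathcal G$ is acyclic, its vertices are numbered so that $\mathcal N_i\subset\{1,\dots,i-1\}$.

### B. Problem formulation

Agent $i$ has position $p_i\in\mathbb R^d$, $d\ge2$, and all local frames are aligned. Agents $1,\dots,l$, with $l<n$, are leaders and have no neighbors. The others are followers, with dynamics $\dot p_i=u_i$. Follower $i$ senses the *reading* $g_i=(g_{ij})_{j\in\mathcal N_i}$, which consists of unit vectors satisfying

$$p_j-p_i=\|p_j-p_i\|\,g_{ij}. \tag{1}$$

Its desired bearings are $g_{ij}^*$. As in [1], let $M_i=\sum_{j\in\mathcal N_i}P_{g_{ij}}$.

**Assumption 1.** Each follower $i$ has two neighbors $j_1,j_2$ with
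$$\mu_i:=1-|g_{ij_1}^{*\top}g_{ij_2}^*|>0.$$

**Assumption 2.** There is a reference motion $p^*(t)$ with
$$p_j^*(t)-p_i^*(t)=\rho_{ij}(t)\,g_{ij}^*,\qquad 0<\rho_{ij}(t)\le D_i,\qquad (i,j)\in\mathcal E.$$
Each $p_i^*$ is Lipschitz with constant $\beta>0$, and the leaders satisfy $p_i=p_i^*$. A follower knows $\beta$ and its own desired bearings. It need not know $D_i$.

Follower $i$ is *in collision* if $p_i=p_j$ for some $j\in\mathcal N_i$. Then (1) allows every unit vector $g_{ij}$. Let $G_i(p)$ be the set of readings allowed by (1), and let $\mathcal U_i(g_i)$ be the set of inputs that the law assigns to $g_i$. A solution is a locally absolutely continuous curve such that, for every follower and almost every $t$,

$$\dot p_i\in F_i(p):=\overline{\operatorname{co}}\bigcup_{g_i\in G_i(p)}\mathcal U_i(g_i). \tag{2}$$

A law is *distributed* if each follower's input depends only on time and on its own present and past readings. For such a law, the motion of a closed set of agents can be fixed independently of the other agents.

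A law achieves *fixed-time tracking* if, for each reference motion, there is $T<\infty$ with the following property. From almost every initial configuration of the followers, solutions exist, and every solution extends to $[0,\infty)$ and satisfies $p(t)=p^*(t)$ for $t\ge T$.

Throughout, $k:(0,\infty)\to(0,\infty)$ is continuous and nondecreasing.

**Problem 1.** For an acyclic graph, find a memoryless time-invariant bearing-only law that achieves fixed-time tracking, with bounded velocities along each solution.

**Problem 2.** Determine the graphs $\mathcal G$ and functions $k$ for which a distributed law can achieve fixed-time tracking while satisfying, for some constant $C$,

$$\|u_i\|\le C\,k\big(\lambda_1(M_i)^{-1/2}\big)\qquad\text{whenever }\lambda_1(M_i)>0. \tag{3}$$

## III. Fixed-time bearing-only formation maneuver

### A. Proposed control law

Let $h_i$ be the point of least norm in $\operatorname{co}\{g_{ij}:j\in\mathcal N_i\}$. Define the *apparent range*

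$$s_i=(1-\|h_i\|^2)^{-1/2}\in[1,\infty].$$

If $h_i\neq0$, it points along the axis of the narrowest circular cone containing the bearings, and $1/s_i$ is the sine of the half-angle of that cone. With two neighbors, $h_i$ is the mean of the two bearings. The vector $h_i$ is continuous in the reading, and $\|h_i\|$ is Lipschitz in the reading.

Choose $\kappa_i\ge3\beta/\mu_i$, put $\sigma_i=8/\mu_i$, and choose $k$ with

$$\int_1^\infty\frac{ds}{k(s)}<\infty. \tag{4}$$

Let $\gamma_i(s)=k(s)\min\{1,\max\{0,s-\sigma_i\}\}$. This gain vanishes for $s\le\sigma_i$ and equals $k(s)$ for $s\ge\sigma_i+1$. The proposed law is

$$u_i\in\kappa_i\sum_{j\in\{j_1,j_2\}}P_{g_{ij}^*}\operatorname{Sgn}\big(P_{g_{ij}^*}g_{ij}\big)+\gamma_i(s_i)\,h_i. \tag{5}$$

No input is assigned to a reading with $s_i=\infty$.

The first term has norm at most $2\kappa_i$. It is a unit-vector version of the sign term in the estimator of [1, Section IV], evaluated on bearings. The second term drives the follower toward its neighbors when they look too close together. Moving toward a gap that looks too narrow is part of the snapshot model of insect homing [11], and motion along a bisector is used for angle control in [12]. The new ingredient is the unbounded gain.

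**Lemma 1.** The following statements hold.

(a) For all $j\in\mathcal N_i$, one has $g_{ij}^\top h_i\ge\|h_i\|^2$ and $\|g_{ij}-h_i\|\le1/s_i$. The first inequality is an equality for each $j$ with positive weight in a convex combination representing $h_i$.

(b) $\lambda_1(M_i)\le|\mathcal N_i|/s_i^2$.

(c) If all neighbors lie within distance $D$ of a point $c$ and $\|c-p_i\|>D$, then $s_i\ge\|c-p_i\|/D$.

*Proof.* The first inequality in (a) is the optimality condition for $h_i$. Averaging it with the weights gives the equality case. It also gives $\|g_{ij}-h_i\|^2\le1-\|h_i\|^2$.

Statement (b) is clear if $h_i=0$. Otherwise, evaluate the quadratic form of $M_i$ at $h_i/\|h_i\|$ and use (a).

For (c), put $R=\|c-p_i\|$. Each bearing makes an angle of at most $\arcsin(D/R)$ with $c-p_i$. Hence $\|h_i\|\ge h_i^\top(c-p_i)/R\ge\sqrt{1-D^2/R^2}$. ∎

By (a), $s_i=\infty$ exactly when all bearings of follower $i$ are equal. For a configuration $p$, let $s_i[p]$ be the apparent range if follower $i$ is not in collision, and let $s_i[p]=1$ otherwise. Call $p$ *admissible* if $s_i[p]<\infty$ for every follower. An inadmissible configuration has a follower collinear with two other agents, so such configurations have measure zero.

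### B. Convergence analysis

*1) The first follower:* The next two lemmas concern one follower whose neighbors' motions are given. They apply directly to the first follower and are then used inductively. The index $i$ is dropped except in $p_i$ and $p_i^*$. The neighbors $j_1,j_2$ are called $1,2$. Write

$$z_j=p_j-p_i,\qquad P_j=P_{g_j^*},\qquad Z(g)=\sum_{j=1}^2P_j\operatorname{Sgn}(P_jg_j).$$

Since $k$ is nondecreasing, $s/k(s)\le2\int_{s/2}^s dv/k(v)$. Thus (4) implies

$$k(s)/s\to\infty\qquad\text{as }s\to\infty. \tag{6}$$

This superlinear growth keeps the follower away from the singular readings.

**Lemma 2.** Let the neighbors move along arbitrary $B$-Lipschitz curves, and let $s[p(0)]<\infty$. Using (6), choose $\bar s\ge\max\{s[p(0)],\sigma+1\}$ such that

$$k(s)\ge2(B+2\kappa)\,s\qquad\text{for all }s\ge\bar s. \tag{7}$$

Then (2), (5) has a solution on $[0,\infty)$. Every solution satisfies $s[p(t)]\le\bar s$ on its interval of definition, and $\|\dot p_i\|\le2\kappa+k(\bar s)$ almost everywhere.

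*Proof.* Consider also the *saturated law*, in which $\gamma(s)$ is replaced by $\gamma(\min\{s,\bar s+1\})$, including at $s=\infty$. The first step below applies to both laws.

*Step 1: the bounds.* The set $\{t:s[p(t)]>\bar s\}$ is relatively open, and it contains neither $0$ nor a collision time. Suppose that it is nonempty, and let $t_0$ be the left endpoint of one of its components. Almost everywhere on this component,

$$\dot z_j=-\gamma h+e_j,\qquad \|e_j\|\le E:=B+2\kappa,$$

where the gain satisfies $\gamma\ge k(\bar s)\ge2E$. Also $\|h\|^2\ge63/64$, since $s\ge8$. Lemma 1(a) gives

$$\frac{d}{dt}\|z_j\|=g_j^\top\dot z_j\le-\gamma\|h\|^2+E<0.$$

All distances to the neighbors decrease on the component, so they are positive at $t_0$. The reading is therefore continuous at $t_0$, and $s(t_0)=\bar s$. On a short interval after $t_0$, one has $\bar s<s<\bar s+1$ and $\gamma=k(s)$.

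On this interval, fix a time $t$ at which the dynamics hold and $\|h\|$ and all positions are differentiable. Write $h(t)=\sum_j\theta_jg_j(t)$ as a convex combination. The function

$$t'\mapsto\Big\|\sum_j\theta_jg_j(t')\Big\|^2-\|h(t')\|^2$$

is nonnegative and vanishes at $t$, so its derivative there is zero. Since $\dot g_j=P_{g_j}\dot z_j/\|z_j\|$,

$$\frac12\frac{d}{dt}\|h\|^2=\sum_j\frac{\theta_j}{\|z_j\|}\,h^\top P_{g_j}\big(-k(s)h+e_j\big).$$

If $\theta_j>0$, Lemma 1(a) gives $\|P_{g_j}h\|^2=\|h\|^2-\|h\|^4=\|h\|^2/s^2$. By (7),

$$\frac12\frac{d}{dt}\|h\|^2\le\frac{\|h\|}{s}\Big(E-\frac{k(s)}{s}\|h\|\Big)\sum_j\frac{\theta_j}{\|z_j\|}<0.$$

Thus $s$ decreases just after $t_0$, which is a contradiction. This proves $s[p(t)]\le\bar s$.

The speed bound follows from (5) at times without collision. At almost every collision time, $\dot p_i$ equals the velocity of a neighbor, and $B\le k(\bar s)$.

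*Step 2: existence.* For the saturated law, the right-hand side of (2) is bounded, has a closed graph, and has nonempty convex values. It therefore has a solution on $[0,\infty)$. By Step 1, the saturation is inactive at times without collision. It remains to show that, at a collision with a neighbor $j$, every saturated input belongs to the set $F_i(p)$ of the original law.

Such an input has the form $\kappa\zeta+c\,h(g)$, where $g\in G_i(p)$, $\zeta\in Z(g)$ and $c\ge0$. Moreover, $c\le\gamma(s(g))$ if $s(g)$ is finite. Replace the free bearing $g_j$ by whichever of $\pm g_j^*$ has a nonpositive inner product with another bearing. The new reading $g'$ satisfies $s(g')\le\sqrt2<\sigma$ and $Z(g')\supset Z(g)$. Hence $\kappa\zeta\in F_i(p)$.

If $s(g)<\infty$, the claim follows by convexity. If $s(g)=\infty$, small perturbations of $g_j$ give inputs $u^m=\kappa\zeta^m+c_mh^m\in F_i(p)$ with $c_m\to\infty$ and $h^m\to h(g)$. Then

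$$(1-c/c_m)\,\kappa\zeta+(c/c_m)\,u^m\to\kappa\zeta+c\,h(g),$$

and $F_i(p)$ is closed and convex. ∎

**Lemma 3.** Let Assumptions 1–2 hold, and suppose that $p_j(t)=p_j^*(t)$ for all $j\in\mathcal N_i$ and $t\ge t_0$. Every solution of (2), (5) satisfies $p_i(t)=p_i^*(t)$ for $t\ge t_0+\tau_i$, where

$$\tau_i=D_i\left(\frac{8}{\sqrt{\mu_i}}\int_{\sigma_i}^\infty\frac{ds}{k(s)}+\frac{27}{\kappa_i\mu_i^2}\right). \tag{8}$$

*Proof.* Let $x=p_i^*-p_i$, and consider the convex function

$$W(x)=\|P_1x\|+\|P_2x\|.$$

Since $\lambda_1(P_1+P_2)=\mu\le1$,

$$\sqrt\mu\,\|x\|\le W(x)\le2\|x\|. \tag{9}$$

For $t\ge t_0$, one has $z_j=\rho_jg_j^*+x$, and hence $P_jx=\|z_j\|P_jg_j$. Therefore

$$Z(g)\subset\partial W(x)=\sum_{j=1}^2P_j\operatorname{Sgn}(P_jx)$$

for every allowed reading, with equality if $z_1,z_2\neq0$. It follows that, almost everywhere,

$$\dot p_i=\kappa\zeta+w,\qquad \zeta=\zeta_1+\zeta_2,\qquad \zeta_j\in P_j\operatorname{Sgn}(P_jx). \tag{10}$$

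Here $w$ lies in the closed convex cone generated by the vectors $h(g)$ with $g\in G_i(p)$ and $s(g)\ge\sigma$. The cone is $\{0\}$ if there are no such readings. Each generator satisfies

$$\|g_j-h\|\le\mu/8,\qquad g_j^\top h\ge\|h\|^2\ge63/64. \tag{11}$$

*Step 1: collisions with neighbors 1 and 2 occupy a null set of times.* Suppose that $z_1=0$. Then $x=-\rho_1g_1^*$, so $P_2x\ne0$ and $z_2\ne0$. The vector $\zeta_2=P_2g_2/\|P_2g_2\|$ is a unit vector in $\operatorname{span}\{g_1^*,g_2^*\}$ orthogonal to $g_2^*$. Thus $\|P_1\zeta_2\|=1-\mu$ and $\zeta_2^\top g_2\ge0$.

Put $y=\zeta_2+\frac\mu4g_2$. Using $\|\zeta\|\le2$ and (11), one finds

$$y^\top\zeta\ge1-(1-\mu)-\frac\mu2=\frac\mu2,\qquad y^\top h\ge-\frac\mu8+\frac\mu4\cdot\frac{63}{64}>0$$

for every generator $h$. Since $\|y\|\le5/4$, (10) gives $\|\dot p_i\|\ge2\kappa\mu/5>\beta$. But $\dot p_i=\dot p_1^*$ at almost every time with $z_1=0$. These times therefore form a null set. The case $z_2=0$ is symmetric.

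*Step 2: decrease of $W$.* Suppose that $z_1,z_2$ and $x$ are nonzero. Then $\zeta_j^\top g_j=\|P_jg_j\|$ for $j=1,2$. For every generator $h$, (11) gives

$$\zeta_j^\top h\ge\|P_jg_j\|-\mu/8\ge\|P_jh\|-\mu/4.$$

Adding the two inequalities and using (9),

$$\zeta^\top h\ge\sqrt\mu\,\|h\|-\mu/2\ge\sqrt\mu/4. \tag{12}$$

In particular, $\zeta^\top w\ge0$. Also $\zeta^\top x=W(x)$, so $\|\zeta\|\ge\sqrt\mu$ and $\beta\le\kappa\|\zeta\|/3$.

Whenever $x$ and $W(x)$ are differentiable in time, the subgradient inequality applied on both sides of $t$ gives $\dot W=\zeta^\top\dot x$. Hence, at almost every time with $x\ne0$,

$$\dot W\le\beta\|\zeta\|-\kappa\|\zeta\|^2-\zeta^\top w\le-\tfrac23\kappa\mu-\zeta^\top w. \tag{13}$$

So $W$ is nonincreasing and remains zero once it vanishes.

*Step 3: the settling time.* Let $v=W/(2D)$. While $v\ge\sigma+1$, one has $\|x\|\ge Dv>D$. There is then no collision, $s\ge v$ by Lemma 1(c), and $w=k(s)h$. From (12) and (13),

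$$\dot v\le-\frac{\sqrt\mu}{8D}\,k(v).$$

Whatever $v(t_0)$ is, this phase lasts no longer than the first term of (8). Afterwards, $W\le2D(\sigma+1)\le18D/\mu$. By (13), $W$ reaches zero within a further time $27D/(\kappa\mu^2)$. ∎

*2) The n-agent formation:* The two lemmas together solve Problem 1.

**Theorem 1.** Let $\mathcal G$ be acyclic, and let Assumptions 1–2 and (4) hold. Under (5), solutions exist from every admissible initial configuration. Each solution extends to $[0,\infty)$ and has the following properties.

(a) The configuration stays admissible. All $s_i[p(t)]$ and all velocities are bounded, by constants that depend on the initial configuration.

(b) $p_i(t)=p_i^*(t)$ for $t\ge T_i$, where $T_i=0$ for the leaders and
$$T_i=\tau_i+\max_{j\in\mathcal N_i}T_j$$
for the followers. These times do not depend on the initial configuration.

(c) At time $t$, every agent is within distance $2t\max_i\kappa_i$ of the convex hull of the initial positions.

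*Proof.* The leaders are $\beta$-Lipschitz. If agents $1,\dots,i-1$ have Lipschitz motions, Lemma 2 provides a solution for follower $i$. It also bounds the apparent range and the speed along each of its solutions. Induction gives existence and (a). A solution on a bounded interval is therefore Lipschitz and ends at an admissible configuration, from which it can be continued.

Statement (b) follows by induction from Lemma 3.

For (c), fix a unit vector $c$ and let $m(t)=\max_jc^\top p_j(t)$. For almost every $t$, $\dot m=c^\top\dot p_i$, where $i$ is the smallest maximizing index. If $i$ is a leader, then $\dot m\le\beta\le2\max_j\kappa_j$. Otherwise, $c^\top p_j<c^\top p_i$ for all $j\in\mathcal N_i$. Follower $i$ is then not in collision and $c^\top h_i\le0$, so $\dot m\le2\kappa_i$. Integrating, and letting $c$ vary, proves (c). ∎

**Remark 1.** At the desired reading, $\|h_i\|^2\le1-\mu_i/2$, so $s_i\le\sqrt{2/\mu_i}<\sigma_i$. The unbounded term of (5) is thus inactive near the target formation.

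**Remark 2.** Lemma 2 allows any finite $B$. Suppose that the leaders keep a bounded spread but move at a bounded speed above $\beta$. Exact tracking may be lost, but every $s_i[p(t)]$ stays bounded. By Lemma 1(c) and induction, so does the diameter of the whole group. No law with a uniform speed bound has this property for all leader speeds.

**Remark 3.** The factor $D_i$ in (8) cannot be removed. Under any memoryless time-invariant bearing-only law, $c\,p(t/c)$ is a solution for the formation scaled by $c>0$ whenever $p(t)$ is a solution for the original one. The worst-case settling time of a stationary formation is therefore proportional to its size.

## IV. Necessary conditions for fixed-time maneuver

The laws in this section may use memory and a clock unless stated otherwise. The lower bounds need only a stationary reference.

### A. Growth of the gain

**Lemma 4.** Let the reference be stationary, and let the neighbors of follower $i$ be non-collinear leaders. Choose $\omega>0$ such that every line is at distance at least $\omega$ from one of them. Under any law satisfying (3), a follower that starts at distance $R>D_i$ from its target needs a time of at least

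$$\frac{\omega}{2C}\int_{2D_i/\omega}^{2R/\omega}\frac{ds}{k(s)}$$

to reach it.

*Proof.* Let $x=p_i^*-p_i$ with $\|x\|>D_i$, so that $0<\|p_j-p_i\|\le2\|x\|$ for $j\in\mathcal N_i$. For every unit vector $c$,

$$c^\top M_ic=\sum_{j\in\mathcal N_i}\frac{\operatorname{dist}(p_j,\,p_i+\mathbb Rc)^2}{\|p_j-p_i\|^2}\ge\frac{\omega^2}{4\|x\|^2}. \tag{14}$$

Hence $\frac{d}{dt}\|x\|\ge-Ck(2\|x\|/\omega)$. Integration gives the claim. ∎

**Remark 4.** The law of [1] has gains $\lambda_1(M_i)^{-(1+\alpha)/2}$ and $\lambda_1(M_i)^{-1/2}$, with $0<\alpha<1$. The first grows fast enough for (4), yet that law is not fixed-time. Each of its terms is a gain times $P_{g_{ij}}$ applied to a bounded vector. In the setting of Lemma 4, $\|P_{g_{ij}}x\|=\rho_{ij}\|P_{g_{ij}}g_{ij}^*\|\le D_i$. Together with (14), this gives $|\frac{d}{dt}\|x\||=O(\|x\|^\alpha)$ for large $\|x\|$. The order $R^{1-\alpha}$ of the bound in [1, Lemma 1] is therefore exact.

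### B. Structure of the graph

**Lemma 5.** Let Assumptions 1–2 hold, and let a distributed law achieve fixed-time tracking.

(a) If the law satisfies (3) for some $C$ and $k$, then $\mathcal G$ is acyclic.

(b) Let $r\ge3$. Suppose that each input is bounded, uniformly in time and in past readings, on every compact set of readings that do not contain $r$ mutually parallel bearings. Then the followers can be numbered so that each has at least $r-1$ neighbors of smaller index.

(c) If $\mathcal G$ is acyclic and the law is memoryless and time-invariant, then each follower's input is unbounded near every reading of the form $(b,\dots,b)$.

*Proof.* Take a stationary reference with settling time $T$. Let $S$ be a nonempty set of followers, and let $H$ be a possibly empty closed set disjoint from $S$. Choose points $q_i\ne0$ for $i\in S$, and put $q_j=0$ for $j\in H$. Call these data a *trap* if there are $\delta,U>0$ such that, for every $R>0$, all agents of $S$ have speed at most $U$ whenever

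$$\|p_m-Rq_m\|\le2\delta R\qquad\text{for all }m\in S\cup H. \tag{15}$$

By decreasing $\delta$, one may assume that $\|q_i\|\ge3\delta$ for $i\in S$.

No trap can exist. By Fubini's theorem, the initial positions in $H$ can be chosen so that the fixed-time property holds for almost all initial positions of the other followers. Fix a resulting motion of $H$, which is bounded on $[0,T]$. For large $R$, this motion satisfies (15) on $[0,T]$. Moreover, $UT<\delta R$ and $\|p_i^*\|<\delta R$ for $i\in S$. If each $i\in S$ starts within $\delta R$ of $Rq_i$, then (15) persists until time $T$. Hence $\|p_i(T)\|\ge\delta R>\|p_i^*\|$. This happens for an open set of initial positions, which is a contradiction.

It remains to construct a trap whenever one of the three conclusions fails.

(a) Let $S$ be a strongly connected component that contains a cycle. Let $H$ consist of the vertices outside $S$ that are reachable from $S$. No path leads from $H$ back to $S$, so $H$ is closed. Choose $0$ and the points $q_i$, $i\in S$, distinct and with no three collinear.

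Each $i\in S$ has a neighbor $j\in S$ and, by Assumption 1, another neighbor $j'\in S\cup H$. The points $q_i,q_j,q_{j'}$ are not collinear, so $M_i$ is positive definite at the configuration $q$. By continuity and scale invariance, (15) with small $\delta$ excludes collisions for $i\in S$ and gives a positive lower bound on $\lambda_1(M_i)$ independent of $R$. By (3), this is a trap.

(b) Starting from the leaders, repeatedly number a follower that has at least $r-1$ neighbors already numbered. Suppose that the process stops with a nonempty set $S$ left over. Each member of $S$ then has at most $r-2$ neighbors outside $S$. Take $H=\emptyset$, and choose distinct nonzero points $q_i$ with no three collinear.

For small $\delta$, (15) keeps the bearings from $i\in S$ to its neighbors in $S$ pairwise non-parallel. Allow all its other bearings to be arbitrary. The resulting readings form a compact set independent of $R$, and each contains at most $r-1$ mutually parallel bearings. This is a trap.

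(c) Suppose that $u_i$ is bounded near $(b,\dots,b)$. Then $S=\{i\}$, $H=\{1,\dots,i-1\}$ and $q_i=-b$ form a trap. ∎

The answer to Problem 2 can now be stated.

**Theorem 2.** Let Assumptions 1–2 hold. Suppose that, in some configuration with the desired bearings, the neighbors of each follower are non-collinear. The following statements are equivalent.

(i) Some distributed law satisfying (3) achieves fixed-time tracking.

(ii) Some memoryless time-invariant bearing-only law satisfying (3) achieves fixed-time tracking from every admissible initial configuration, with bounded velocities along each solution.

(iii) $\mathcal G$ is acyclic and $\int_1^\infty ds/k(s)<\infty$.

In particular, a speed limit of order $\lambda_1(M_i)^{-\gamma}$, $\gamma\ge0$, permits distributed fixed-time tracking if and only if $\mathcal G$ is acyclic and $\gamma>1/2$.

*Proof.* Clearly (ii) implies (i).

Assume (i). By Lemma 5(a), $\mathcal G$ is acyclic, so all neighbors of the first follower are leaders. Take the configuration in the hypothesis as a stationary reference. Letting $R\to\infty$ in Lemma 4 shows that the integral is finite.

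Assume (iii). Apply Theorem 1 with the function $s\mapsto k(s/\sqrt n)$, which also satisfies (4). By Lemma 1(b),

$$\|u_i\|\le2\kappa_i+k\big(\lambda_1(M_i)^{-1/2}\big).$$

The last term is at least $k(1/\sqrt n)>0$, so (3) holds for a suitable $C$. This proves (ii). ∎

**Remark 5.** A follower may leave some bearings out of its gain, in which case (3) need not hold. Lemma 5(b) addresses this possibility. Consider gains that diverge only when $r\ge3$ bearings become parallel. An acyclic spanning subgraph with $r-1$ neighbors per follower is then necessary. By Theorem 1, one with $r$ neighbors per follower that satisfies Assumption 1 is sufficient. Lemma 5(c) shows that, on a given acyclic graph, (5) has the smallest possible set of singular readings among memoryless time-invariant laws.

**Remark 6.** Non-collinearity is used only for the necessity of (4), and the integral obstruction fails without it. Consider a follower with memory and two stationary leaders at known positions. It can triangulate its position and then travel along a circle of radius $R$ about its target until it meets the leaders' line. By Lemma 1(b)–(c), (3) with $k(s)=s$ allows a speed proportional to $R$ on this circle. It can then return along the line, where $\lambda_1(M_i)=0$ and (3) imposes no limit. The total time is bounded. Theorem 1 does not require non-collinear neighbors.

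## V. Example

Consider the planar strip $p_i^*=[\,i,\ i\bmod2\,]^\top$, $i=1,\dots,n$, with $n\ge5$. Agents $1,2,3$ are stationary leaders, and $\mathcal N_i=\{i-1,i-2,i-3\}$ for $i\ge4$. This graph is of the type studied in [1].

Take $j_1=i-1$, $j_2=i-2$, $k(s)=s^2$, and a common gain $\kappa\ge3\beta/\mu$, where $\mu=1-1/\sqrt2$. Here $D_i=\sqrt{10}$. The worst-case settling time $T^*$ of (5) over all admissible initial configurations satisfies

$$\frac{n-3}{2\kappa}\le T^*\le(n-3)\sqrt{10}\left(\sqrt\mu+\frac{27}{\kappa\mu^2}\right).$$

The upper bound is Theorem 1(b). The lower bound follows from Theorem 1(c) when all followers start inside the leaders' triangle. Thus $T^*$ grows exactly linearly with the length of the strip. Under the law of [1], the worst-case settling time is already infinite for agent 4, by Remark 4.

Now add the edge $(4,5)$, so that agents 4 and 5 sense each other. By Theorem 2, no distributed law satisfying (3) is fixed-time, however fast $k$ grows. When the two agents are far from the leaders and in general position, their mutual bearing keeps $M_4$ and $M_5$ well conditioned. Fixed-time tracking is recovered if agent 4 ignores the added edge.

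## VI. Conclusions

On acyclic graphs, the parallax of the neighbors is enough for fixed-time tracking without a clock, memory or communication. The same growth condition on the gain gives a uniform settling time and keeps the gain finite along solutions. For speeds limited by a function of $\lambda_1(M_i)$ and non-collinear neighbors, both this condition and acyclicity are necessary.

The analysis assumes exact bearings and does not prevent collisions. As with any fixed-time design, the required speed is unbounded over the set of initial configurations. The effect of finite angular resolution, and the gap between $r-1$ and $r$ in Remark 5, remain open.
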